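# Counting the Moves to an Optimal Consensus: Fluctuation Bounds that Do Not Depend on the Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Johansson and Hong proved that agents which average with their neighbors and move toward private convex sets in $\mathbb R^m$ reach agreement in the intersection of the sets, if the switching graph is jointly connected. No convergence rate holds uniformly in the sets. This paper asks instead how many large moves the agents can make over infinite time. If the graph is strongly connected over every time window of length $T$, every trajectory has finite 2-variation, with a bound independent of the sets. For directed graphs, the worst-case number of unit moves is exponential in $T$. For bidirectional graphs, even with nonsymmetric and state-dependent weights, it is $O((\log T)^c)$ with $c$ depending only on $m$, and it can reach the order $(\log T/\log\log T)^{m-2}$. For bidirectional graphs in the plane, it is bounded without any connectivity. The main tool is the finiteness principle for Lipschitz selections.

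**Keywords:** Multi-agent systems, Optimal consensus, Connectivity conditions, Fluctuation bounds, Lipschitz selection

## 1 Introduction

In distributed intersection computation, each agent knows one convex set, and the network must agree on a point common to all the sets. A discrete-time algorithm was given in [2]. The continuous-time consensus-plus-projection flow was introduced in [1]. There it was shown to reach an optimal consensus for uniformly jointly strongly connected digraphs, and for bidirectional graphs that are jointly connected with no uniformity. Later work obtained linear rates in discrete time under regularity of the sets [3], and treated undirected networks as switched gradient systems [4].

Two lines meeting at a small angle show that no rate can be uniform in the sets. The amount of motion, however, can be. For pure consensus with bidirectional links, the total motion is bounded under arbitrary switching [5, 6]. The gradient flow of one convex function has length bounded in terms of its diameter and the dimension [8, 9]. This covers a fixed graph with constant symmetric weights, and [10] gives discrete analogues.

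Less is known when switching and projections occur together. Arbitrary products of projections in $\mathbb R^m$ have finite length for subspaces [11] and polyhedral cones [12]. For two general convex sets, the sum of the $\gamma$-th powers of the steps can diverge for every $\gamma<2$ [12]. Kirchheim, Kopecká and Müller [13, 14] controlled the displacement by the sum of the squared steps, uniformly over a given number of subspaces. For general convex sets, Fejér monotonicity gives rates of metastability [15, 16], which do not by themselves bound the number of fluctuations.

This paper asks how many times the agents of [1] can move by a given distance, in the worst case over all convex sets. To our knowledge the question has not been considered. It separates connectivity conditions that the convergence theorems treat alike. In terms of the connectivity window $T$, the answer is exponential for directed graphs. For bidirectional graphs it is polylogarithmic when $m\ge3$ and bounded when $m\le2$.

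Section 2 collects the results we quote. Section 3 states the problem and the theorems. Section 4 bounds displacement by dissipation on finite intervals. Section 5 passes to infinite time and constructs the examples, and Section 6 concludes. Two lemmas are proved in the Appendix.

## 2 Preliminaries

For a closed convex set $K$, let $P_K$ be the projector and $|y|_K$ the distance from $y$ to $K$. Put $u=P_K(y)-y$. Splitting $y-z$ at $P_K(y)$ and $P_K(z)$ gives

$$\langle u,y-z\rangle\le-|u|^2+|u|\,|z|_K\qquad\text{for all }z. \tag{1}$$

**Lemma 2.1** (Fefferman and Shvartsman [17, Theorem 1.2]). *Let $\mathcal F$ assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a pseudometric space. Suppose that on every subset of at most $2^m$ points, $\mathcal F$ has a $\lambda$-Lipschitz selection. Then $\mathcal F$ has a $\gamma\lambda$-Lipschitz selection, where $\gamma$ depends only on $m$.*

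A sequence $(z_k)$ is *self-contracted* if $|z_l-z_k|\le|z_l-z_j|$ whenever $j\le k\le l$.

**Lemma 2.2** ([9, Theorem 3.3]). *A self-contracted sequence in $\mathbb R^d$ has length at most $C_d$ times its diameter.*

The next lemma follows by inscribing a box in the John ellipsoid [18].

**Lemma 2.3.** *For a nonempty compact convex $B\subset\mathbb R^m$ there are orthonormal coordinates, a point $o$, and a box $R=\prod_j[-\alpha_j,\alpha_j]$ with $\alpha_j\ge0$, such that $o+R\subset B\subset o+m^2R$.*

We also use the *packing bound*: a ball of radius $r>0$ in $\mathbb R^d$ contains at most $(1+2/\theta)^d$ points at mutual distances at least $\theta r$.

A *control* is a function $\omega\ge0$ on integer intervals with $\omega(a,k)+\omega(k,b)\le\omega(a,b)$.

## 3 Problem Formulation and Main Results

### 3.1 Multi-agent Model

The agents $\mathcal V=\{1,\dots,N\}$ have states $x_i\in\mathbb R^m$ and communicate over a piecewise constant digraph $\mathcal G_{\sigma(t)}$. Let $N_i(\sigma(t))$ be the set of $j$ for which $(j,i)$ is an arc. The system of [1] is

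$$\dot x_i=\sum_{j\in N_i(\sigma(t))}a_{ij}(x,t)(x_j-x_i)+u_i(x_i),\qquad u_i(y)=P_{X_i}(y)-y. \tag{2}$$

We assume the following throughout.

**A1** *(Dwell Time)* Switching instants are at least $\tau_D>0$ apart.

**A2** *(Convexity)* Each $X_i$ is closed and convex.

**A3** *(Nonempty Intersection)* $0\in X_0=\bigcap_iX_i$, and $|x_i(0)|\le1$ for all $i$.

**A4** *(Weights Rule)* The weights are continuous and $0<a_*\le a_{ij}\le a^*$.

Whenever $X_0\neq\emptyset$, A3 is achieved by a translation and a dilation. By (1), $\max_i|x_i(t)|$ is nonincreasing, so all agents stay in the unit ball.

**Definition 3.1.** The graph is *uniformly jointly strongly connected* (UJSC) with window $T$ if its union over every interval $[t,t+T)$ is strongly connected. It is *bidirectional* if $(i,j)$ and $(j,i)$ are always present together; their weights may differ. A bidirectional graph is *infinitely jointly connected* (IJC) if its union over every interval $[t,\infty)$ is connected.

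### 3.2 Moves and Variation

**Definition 3.2.** An interval $[s,t]$ is an *$\varepsilon$-move* if $|x_i(t)-x_i(s)|\ge\varepsilon$ for some $i$. Let $J_\varepsilon(x)$ be the largest number of nonoverlapping $\varepsilon$-moves in $[0,\infty)$. The *squared 2-variation* is

$$W(x)=\sup_{0\le t_0<\dots<t_n}\ \sum_{k=1}^n\max_i|x_i(t_k)-x_i(t_{k-1})|^2 .$$

Thus $J_\varepsilon(x)\le W(x)/\varepsilon^2$.

Below, $c$ denotes constants depending only on $m$, and $C$ denotes constants depending only on $m,N,a_*,a^*,\tau_D$. They may change from line to line, but never depend on the sets or on $T$.

### 3.3 Main Results

**Theorem 3.1.** *If the graph is UJSC with window $T$, then $W(x)\le e^{C(1+T)}$. For every $T\ge6$ there is such a network with $m=1$, $N=3$, unit weights and $\tau_D=1$, for which $J_1(x)\ge\lfloor e^{T/3-1}/8\rfloor$.*

The principal result is that bidirectional links replace the exponential by a power of the logarithm.

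**Theorem 3.2.** *If the graph is bidirectional and UJSC with window $T$, then*

$$W(x)\le C\log^{c}(2+T).$$

*If $N\ge m\ge3$ and $T$ is large, there is such a network with unit weights, $\tau_D=1$, polyhedral cones $X_i$ and $X_0=\{0\}$, for which*

$$J_1(x)\ge C^{-1}\Big(\frac{\log T}{\log\log T}\Big)^{m-2}.$$

**Theorem 3.3.** *If the graph is bidirectional and $m\le2$, then $J_\varepsilon(x)$ is bounded in terms of $\varepsilon$, $N$ and $a^*/a_*$ alone. No connectivity is needed.*

**Remark 3.1.** The examples in Theorem 3.2 are IJC, and those with $m=3$ embed in every higher dimension. So for $N\ge3$, the IJC condition of [1] gives a uniform bound on the number of moves exactly when $m\le2$. The exponent $c$ must grow with $m$. We do not determine its optimal value.

## 4 Displacement Estimates

We first construct Lipschitz vector fields along which projections can make little progress. They give an estimate for sequences, which we apply twice: to a random particle in Section 4.3, and to the barycenter of the network in Section 5.1.

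### 4.1 Admissible Fields

Let $\delta>0$. A field $\xi:B\to\mathbb R^m$ is *$\delta$-admissible* if it is 1-Lipschitz and

$$|y-\xi(y)|_{X_i}\le2|y|_{X_i}+\delta\qquad(y\in B,\ i\in\mathcal V).$$

By (1), such a field satisfies

$$\langle u_i(y),\xi(y)\rangle\le|u_i(y)|^2+\delta|u_i(y)|. \tag{3}$$

The next lemma is proved in Appendix A.1.

**Lemma 4.1.** *Let $\Theta\ge2$ and $0<\epsilon\le1/(4\Theta)$. There are $\Gamma=\Gamma(m)\ge1$ and an integer $M=M(m,N,\epsilon)\le C\log^c(1/\epsilon)$ with the following property.*

*Let $B$ be compact and convex, with $|z|_{X_i}-|z'|_{X_i}\le\Theta\delta$ for all $z,z'\in B$ and all $i$. Given $q_0,\dots,q_M\in B$, there are $l\ge1$, a point $\bar q\in\mathrm{co}\{q_0,\dots,q_{l-1}\}$ and a $\delta$-admissible field $\xi:B\to B-B$ such that*

$$|\Gamma\xi(q_l)-(q_l-\bar q)|\le\epsilon\operatorname{diam}B .$$

### 4.2 An Estimate for Sequences

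Let $y_0,\dots,y_n,v_1,\dots,v_n\in\mathbb R^m$, and put $S(a,b)=\sum_{a<k\le b}v_k$. Let $B_k$ be a compact convex set containing $y_{k-1}$ and $y_k$, and put $B=\mathrm{co}\bigcup_kB_k$.

**Proposition 4.1.** *Let $\omega$ be a control, $\delta>0$ and $\Theta\ge2$. Assume:*

- **H1.** *$(\operatorname{diam}B_k)^2\le\omega(k-1,k)$ and $|y_b-y_a-S(a,b)|^2\le\omega(a,b)$.*
- **H2.** *$\langle\xi(y_{k-1}),v_k\rangle\le\omega(k-1,k)$ for every $\delta$-admissible field $\xi$ on $B_k$.*
- **H3.** *For all $z,z'\in B$ and all $i$, we have $|z|_{X_i}-|z'|_{X_i}\le\Theta\delta$ and $\sum_k|\langle v_k,z-z'\rangle|\le\Theta\,\omega(0,n)$.*

*Then $|y_n-y_0|^2\le C(\log\Theta)^c\,\omega(0,n)$.*

*Proof.* If $\omega(0,n)=0$, then $y_n=y_0$ by H1. Otherwise apply Lemma 2.3 to $B$ and use its coordinates. By H3, $\sum_k\alpha_j|v_k^j|\le\Theta\omega(0,n)$ for each $j$. Add to $\omega(a,b)$ the quantity

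$$\frac1\Theta\sum_j\sum_{a<k\le b}\alpha_j|v_k^j|+\frac{b-a}{n}\,\omega(0,n).$$

This preserves H1–H3 and multiplies $\omega(0,n)$ by at most $m+2$. Now $\omega$ is positive, and

$$\alpha_j|S^j(a,b)|\le\Theta\,\omega(a,b). \tag{4}$$

For $\lambda\ge1$, call $I=[a,b]$, $a<b$, *$\lambda$-fast* if $|y_b-y_a|^2\ge\lambda\omega(I)$. Call it *$\lambda$-critical* if it is a minimal $\lambda$-fast interval. Its *size* is $r=|y_b-y_a|$, and its *chords* are the vectors $y_{b'}-y_{a'}$ with $a\le a'<b'\le b$. Put $B(I)=\mathrm{co}\bigcup_{a<k\le b}B_k$.

In a $\lambda$-critical interval, $\omega(I)\le r^2/\lambda$, all chords have length at most $r$, and $\operatorname{diam}B(I)\le3r$.

*Step 1.* Let $I$ be $\lambda$-critical of size $r$, and let $\xi:B(I)\to B-B$ be $\delta$-admissible. We claim that, with $L=C\log\Theta$,

$$\langle\xi(y_a),S(a,b)\rangle\le Lr^2\qquad\text{for all }[a,b]\subset I. \tag{5}$$

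We use Young's point-removal argument [19]. To a partition $(t_i)$ of $[a,b]$ attach the sum $\sum_i\langle\xi(y_{t_i}),S(t_i,t_{i+1})\rangle$. For the finest partition it is at most $\omega(I)\le r^2$, by H2.

A partition with $l$ interior points has an interior point $k$ whose neighbors $a',b'$ satisfy $\lambda\omega(a',b')\le w_l:=2r^2/l$. Removing $k$ changes the sum by $\langle\xi(y_{a'})-\xi(y_k),S(k,b')\rangle$. By minimality and H1, the two factors have norms at most $\sqrt{w_l}$ and $2\sqrt{w_l}$. Their $j$-th coordinates are bounded by $4m^2\alpha_j$ and, by (4), by $\Theta w_l/\alpha_j$. So the change is at most

$$C\sum_{j:\,\alpha_j>0}\min\{\alpha_jw_l^{1/2},\ w_l,\ \Theta w_l^{3/2}/\alpha_j\}.$$

Fix $j$ and put $l_0=2r^2/\alpha_j^2$. Use the three entries for $l\le l_0$, for $l_0<l\le\Theta^2l_0$ and for $l>\Theta^2l_0$, respectively. The sum over $l\ge1$ is then at most $Cr^2\log\Theta$, which proves (5).

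*Step 2.* Take $\epsilon=1/(C\Theta)$, let $M$ be given by Lemma 4.1, and put $H=4M+2$. If this $C$ is large, then $\epsilon\le1/(36H^2)$. Set

$$Q=\lceil(6\Gamma H^2(L+2))^2\rceil,\qquad\lambda_*=(HQ)^2 .$$

The numbers $H,Q,\lambda_*$ are at most $C(\log\Theta)^c$.

Let $I=[a,b]$ be $\lambda$-critical of size $r$, with $\lambda\ge\lambda_*$. We associate with it a unit vector $\nu(I)$ and a $\lambda'$-critical subinterval $I'$, where $\lambda'=\lambda/(H^2Q)$.

Put $\ell(y)=\langle y-y_a,y_b-y_a\rangle/r$ and $\eta=2r/(HQ)$. By H1, each step in $I$ has length at most $r/\sqrt\lambda\le\eta/2$. For $0\le j\le(2M+1)Q$, let $t_j$ be the first index in $I$ at which $\ell\ge j\eta$. Each interval $[t_j,t_{j+1}]$ has size at least $\eta/2$.

For each $l=0,\dots,M$, choose $j\in[2lQ,(2l+1)Q)$ with $\omega(t_j,t_{j+1})\le r^2/(\lambda Q)$. This interval is $\lambda'$-fast. Its chords have length at most $r/\sqrt Q$, by minimality of $I$. Choose a $\lambda'$-critical interval $I_l$ inside it, and let $q_l$ be the value of $y$ at the start of $I_l$. Then

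$$4lr/H-r/\sqrt Q\le\ell(q_l)\le(4l+2)r/H .$$

Apply Lemma 4.1 on $B(I)$ to obtain $l$, $\bar q$ and $\xi$. The last display gives $|q_l-\bar q|\ge r/H$. Define $I'=I_l$ and $\nu(I)=(q_l-\bar q)/|q_l-\bar q|$. Then

$$\nu(I)=\theta\cdot(\text{a convex combination of chords of }I),\qquad0<\theta\le H/r. \tag{6}$$

Put $\kappa=\Gamma/|q_l-\bar q|\le\Gamma H/r$. At every index $k\in I'$,

$$|\kappa\xi(y_k)-\nu(I)|\le3\epsilon H+\Gamma H/\sqrt Q .$$

Let $I''\subset I'$ be $\mu$-critical with $\mu\ge\lambda_*$, and let $s\le r/\sqrt Q$ be its size. For $[a',b']\subset I''$, H1 gives $|y_{b'}-y_{a'}-S(a',b')|\le s/(HQ)$ and $|S(a',b')|\le2s$. Using (5) on $I''$, we obtain

$$\langle\nu(I),y_{b'}-y_{a'}\rangle\le\kappa Ls^2+2s\Big(3\epsilon H+\frac{\Gamma H}{\sqrt Q}\Big)+\frac s{HQ}\le\frac s{2H}.$$

Together with (6) for $I''$, this gives

$$\langle\nu(I),\nu(I'')\rangle\le1/2. \tag{7}$$

*Step 3.* Suppose that $[0,n]$ is $\lambda$-fast for $\lambda=\lambda_*(H^2Q)^{3^m}$. Start from a $\lambda$-critical subinterval and iterate $I\mapsto I'$. This gives $3^m+1$ nested critical intervals with levels at least $\lambda_*$. By (7), their unit vectors are at mutual distances at least 1, contradicting the packing bound. $\square$

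### 4.3 Finite Time Intervals

Fix a trajectory. Write $a_{ij}(t)=a_{ij}(x(t),t)$ if $j\in N_i(\sigma(t))$, and $a_{ij}(t)=0$ otherwise. Let $\Phi(t,s)$ be the stochastic transition matrix of the scalar system $\dot\phi_i=\sum_ja_{ij}(t)(\phi_j-\phi_i)$.

Following the use of absolute probabilities in [3], let $\pi(s)^T$ be a locally uniform subsequential limit of $N^{-1}\mathbf 1^T\Phi(t,s)$ as $t\to\infty$. Then $\pi(s)$ is a probability vector and $\pi(s)^T=\pi(t)^T\Phi(t,s)$. Put $\pi_*=\inf_{i,t}\pi_i(t)$. Sections 5.2 and 5.3 show that $\pi_*>0$ in all our cases. Define

$$\bar x=\sum_i\pi_ix_i,\qquad\varrho^2=\sum_i\pi_i|x_i-\bar x|^2,\qquad V_z=\sum_i\pi_i|x_i-z|^2=|\bar x-z|^2+\varrho^2,$$

$$D(s,t)=\int_s^t\sum_i\pi_i\Big(\sum_ja_{ij}|x_j-x_i|^2+|x_i|_{X_i}^2\Big),\qquad F(z)=\max_i|z|_{X_i}.$$

Since $\dot\pi_j=\pi_j\sum_ka_{jk}-\sum_i\pi_ia_{ij}$, differentiation gives

$$\dot V_z=-\sum_{i,j}\pi_ia_{ij}|x_j-x_i|^2+2\sum_i\pi_i\langle u_i(x_i),x_i-z\rangle. \tag{8}$$

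By (1),

$$V_z(t)+D(s,t)\le V_z(s)+(t-s)F(z)^2. \tag{9}$$

In particular, $V_0\le1$ and $D(0,\infty)\le1$.

**Proposition 4.2.** *For $s<t$, the following hold with $\Lambda=C\log^c(2+t-s)$.*

*(i) $|x_i(t)-x_i(s)|^2\le\Lambda D(s,t)/\pi_*$ for every $i$.*

*(ii) If $\xi$ is $\delta$-admissible on the convex hull of all positions of all agents during $[s,t]$, then*

$$\langle\xi(\bar x(s)),\bar x(t)-\bar x(s)\rangle\le\Lambda D(s,t)+\varrho(s)^2+(t-s)\delta^2 .$$

*Proof.* Run a Markov chain $\iota(\tau)$ backward from time $t$. It starts with law $\pi(t)$ and jumps from $i$ to $j$ at rate $a_{ij}(\tau)$. Its law at time $\tau$ is $\pi(\tau)$. Put

$$Y_\tau=x_{\iota(\tau)}(\tau),\qquad U_\tau=u_{\iota(\tau)}(Y_\tau),\qquad Z_\tau=Y_\tau-Y_t+\int_\tau^tU .$$

The jumps of $Y$ compensate the consensus term of (2), so $Z$ is a martingale as $\tau$ decreases. Its expected squared jumps give the first term of $D$. Hence, for $\tau<\tau'$,

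$$\mathbb E|Z_{\tau'}-Z_\tau|^2+\mathbb E\int_\tau^{\tau'}|U|^2=D(\tau,\tau'). \tag{10}$$

*Step 1.* Let $p\ge0$ be the least integer with $n=2^p\ge t-s$. Divide $[s,t]$ into $n$ equal closed intervals $I_k$. Fix a sample path. Let $y_0,\dots,y_n$ be the values of $Y$ at the division points, let $v_k=\int_{I_k}U$, and let $B_k$ be the closed convex hull of $Y(I_k)$. Put

$$\sqrt{e_k}=\Big(\int_{I_k}|U|^2\Big)^{1/2}+\operatorname{diam}Z(I_k),\qquad\delta_0^2=\frac1n\sum_ke_k,$$

$$\omega(a,b)=\sum_{a<k\le b}(3e_k+\delta_0^2)+2(p+1)\sum_{I\subset[a,b]\text{ dyadic}}|\Delta_IZ|^2,$$

where $\Delta_IZ$ is the increment of $Z$ over the corresponding time interval.

If $\delta_0=0$, then $Y_t=Y_s$. Otherwise we check the hypotheses of Proposition 4.1, with tolerance $\delta_0$ and $\Theta=2n$.

- H1 holds because $\operatorname{diam}B_k\le\sqrt{e_k}$ and every integer interval splits into at most $2(p+1)$ dyadic ones.
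- H2 holds because (3) and the Lipschitz bound give $\langle\xi(y_{k-1}),U\rangle\le|U|^2+(\delta_0+\sqrt{e_k})|U|$ on $I_k$.
- H3 holds because $\operatorname{diam}B$ and $\sum_k|v_k|$ are both at most $\sum_k\sqrt{e_k}\le n\delta_0$.

By (10) and Doob's inequality, $\mathbb E\,\omega(0,n)\le C(p+1)^2D(s,t)$. The same argument applies to subintervals. So, with $\Lambda_0=C\log^c(2+t-s)\ge1$, for $s\le\tau<\tau'\le t$,

$$\mathbb E|Y_{\tau'}-Y_\tau|^2\le\Lambda_0D(\tau,\tau'),\qquad\mathbb E\Big|\int_\tau^{\tau'}U\Big|^2\le4\Lambda_0D(\tau,\tau'). \tag{11}$$

*Step 2.* The event $\iota(\tau)=i$ has probability at least $\pi_*$, and $Y_s$ is always one of the points $x_j(s)$. By (11), the curve $x_i([s,t])$ therefore lies in $N$ closed balls of radius $(\Lambda_0D(s,t)/\pi_*)^{1/2}$. It is connected, so its diameter is at most $2N$ times this radius. This proves (i).

*Step 3.* Put $G(\tau,\tau')=\mathbb E\langle\xi(Y_\tau),\int_\tau^{\tau'}U\rangle$. If $\tau'-\tau\le1$, then (3) and (11) give

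$$G(\tau,\tau')\le3\Lambda_0D(\tau,\tau')+(\tau'-\tau)\delta^2 .$$

By (11), the value of $G$ on any interval exceeds the sum of its values on the two halves by at most $2\Lambda_0$ times the value of $D$. Halving $p$ times gives

$$G(s,t)\le(2p+3)\Lambda_0D(s,t)+(t-s)\delta^2 .$$

Finally, $\bar x(t)-\bar x(s)=\mathbb E\int_s^tU$. Replacing $\xi(Y_s)$ by $\xi(\bar x(s))$ costs at most $2\varrho(s)\sqrt{\Lambda_0D(s,t)}$. This proves (ii). $\square$

## 5 Fluctuation Analysis

The constant in Proposition 4.2 grows with the length of the interval. We now use connectivity to replace that length by $T$, and then treat directed and bidirectional graphs in turn.

### 5.1 Windows and Phases

Assume UJSC and put $T_0=T+2\tau_D$. By A1, in any interval of length $T_0$ the arcs present for total time at least $\tau_D$ form a strongly connected graph.

For $n\ge1$, *window $n$* is $[(n-1)T_0,nT_0]$. Let $D_n$ be the value of $D$ on it, and let $B_n$ be the convex hull of all positions during it. Put $y_n=\bar x(nT_0)$ and $\hat y_n=(y_n,\varrho(nT_0))\in\mathbb R^{m+1}$.

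**Lemma 5.1.** *There is $K=C\pi_*^{-1}\log^c(2+T)\ge1$ such that, for every $\delta$-admissible field $\xi$ on $B_n$,*

$$(\operatorname{diam}B_n)^2\le KD_n,\qquad\max_{B_n}F^2\le KD_n,\qquad\langle\xi(y_{n-1}),y_n-y_{n-1}\rangle\le KD_n+T_0\delta^2. \tag{12}$$

*With $K_1=2T_0K+4K^2$, for all $n,k\ge1$ and $z\in\{\hat y_{k-1},\hat y_k\}$,*

$$|\hat y_n-z|^2\le|\hat y_{n-1}-z|^2-\tfrac12(D_n-K_1D_k). \tag{13}$$

*Proof.* For each arc $(j,i)$ of the strongly connected graph above, $|x_i-x_j|^2\le CD_n/\pi_*$ at some time in the window. For each $i$, the same bound holds for $|x_i|^2_{X_i}$ at some time. Proposition 4.2(i) extends these bounds to the whole window, giving the first two inequalities in (12). The third follows from Proposition 4.2(ii), after enlarging $K$.

Write $z=(z',\varrho')$. Then $|\hat y_n-z|^2=V_{z'}(nT_0)-2\varrho'\varrho(nT_0)+\varrho'^2$. By (9) and (12), its increment at step $n$ is at most $-D_n+T_0KD_k+2K\sqrt{D_kD_n}$. This gives (13). $\square$

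The sequence $D_n$ need not decrease, but (13) limits its growth. The proof is in Appendix A.2.

**Lemma 5.2.** *With $p=15^{m+1}$, we have $D_n\le K_1^pD_k$ for all $k\le n$.*

**Proposition 5.1.** *Under UJSC, $W(x)\le CK(\log K_1)^c$.*

*Proof.* For $l\ge0$, let $n_l+1$ be the first index $n$ with $D_n\le D_1K_1^{-l}$. Thus $n_0=0$. Call $[n_l,n_{l+1}]$ *phase $l$*. If some $D_n$ vanishes, the agents rest from then on, by Lemma 5.2 and (12). The phases cover all earlier steps.

*Step 1: Between phases.* If $n\le n_l$ and $l'>l$, then $D_n>K_1D_{n_{l'}+1}$. By (13), step $n$ decreases the distance to $\hat y_{n_{l'}}$. Hence $(\hat y_{n_l})_l$ is self-contracted. It lies in the unit ball because $V_0\le1$, so Lemma 2.2 gives

$$\sum_l|y_{n_{l+1}}-y_{n_l}|\le C. \tag{14}$$

*Step 2: Within a phase.* Let $n_l\le a<b\le n_{l+1}$. Put $d=D_1K_1^{-l-1}$ and $\bar d=K_1^{p+1}d$. By Lemma 5.2, $d<D_n\le\bar d$ for $a<n\le b$. We apply Proposition 4.1 on $[a,b]$ with

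$$v_n=y_n-y_{n-1},\qquad\delta^2=d/T_0,\qquad\omega(a',b')=2K\sum_{a'<n\le b'}D_n,\qquad\Theta=3K_1^{p+2}.$$

H1 and H2 follow from (12). By convexity, $F^2\le K\bar d$ on $B=\mathrm{co}\bigcup_{a<n\le b}B_n$, which gives the first part of H3.

For $z\in B$, (9) and (12) show that the increments of $n\mapsto|y_n-z|^2$ are at most $(1+T_0)K\bar d\le K_1\bar d$. The choice $z=y_a$, together with (12), shows that every $z\in B$ has $|y_a-z|^2\le4(b-a)K_1\bar d$. So the nonnegative sequence $|y_n-z|^2$ has total variation at most $6(b-a)K_1\bar d$ on $[a,b]$.

The number $2\langle v_n,z-z'\rangle$ is the difference of the increments for $z'$ and $z$. Therefore

$$\sum_{a<n\le b}|\langle v_n,z-z'\rangle|\le6(b-a)K_1\bar d\le\Theta\,\omega(a,b).$$

This completes H3. We conclude that, however long the phase is,

$$|y_b-y_a|^2\le CK(\log K_1)^c\sum_{a<n\le b}D_n. \tag{15}$$

*Step 3.* Consider nonoverlapping integer intervals, and split each at the first and last $n_l$ that it contains, if any. By (14), (15) and $\sum_nD_n\le1$, the squared increments of $y$ over these intervals sum to at most $CK(\log K_1)^c$.

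Now take a partition in the definition of $W$. The intervals containing no multiple of $T_0$ contribute at most $CK$ in total, by Proposition 4.2(i). In each remaining interval $[s,t]$, let $aT_0$ and $bT_0$ be the first and last such multiples. Replace $x_i(s)$ by $y_a$ and $x_i(t)$ by $y_b$. By (12), each squared error is at most $KD_n$ for the window $n$ concerned, and each window occurs at most four times. $\square$

### 5.2 Directed Graphs

*Proof of Theorem 3.1.* Over an interval of length $T_0$, the matrix $\Phi$ has diagonal entries at least $e^{-Na^*T_0}$. On the arcs of a strongly connected graph, its entries are at least $a_*\tau_De^{-Na^*T_0}$. A product of $N$ such matrices has all entries at least $e^{-C(1+T)}$. Hence $\pi_*\ge e^{-C(1+T)}$, and Proposition 5.1 gives the upper bound.

The example uses the mechanism of Moreau's counterexample [7]. Take $X_i=[-1,1]$ and $x(0)=(1,-1,-1)$. In rounds of length $T/3$, agent 3 listens alternately to agents 1 and 2. During the last unit of a round, the agent being followed also listens to agent 3. This graph is UJSC with window $T$.

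During that last unit the two agents are within $2e^{1-T/3}$ of each other, so the followed agent moves by at most this amount. For $\lfloor e^{T/3-1}/8\rfloor$ rounds, agents 1 and 2 therefore stay within $1/4$ of their initial states. Agent 3 ends these rounds alternately in $[1/2,1]$ and $[-1,-1/2]$. $\square$

### 5.3 Bidirectional Graphs

The following bound uses the sorted sums of Hendrickx and Tsitsiklis [6].

**Lemma 5.3.** *For bidirectional graphs, $\pi_*\ge\beta^{N-1}/N$, where $\beta=a_*/a^*$.*

*Proof.* Let $\phi(t)$ be a column of $\Phi(t,s)$, with sorted entries $\phi_{(1)}\le\dots\le\phi_{(N)}$. The sum $\Sigma=\sum_r\beta^{r-1}\phi_{(r)}$ is the minimum of the corresponding sums over all orderings. So for almost every $t$, its derivative can be computed with the current order fixed.

A link between ranks $r<r'$ contributes at least $(\beta^{r-1}a_*-\beta^{r'-1}a^*)(\phi_{(r')}-\phi_{(r)})\ge0$. Thus $\sum_i\phi_i(t)\ge\Sigma(t)\ge\Sigma(s)=\beta^{N-1}$. $\square$

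*Proof of Theorem 3.2.* By Lemma 5.3, $K\le C\log^c(2+T)$ and $\log K_1\le C\log(2+T)$. Proposition 5.1 gives the upper bound.

For the lower bound, we make the agents rotate in many small steps, each of which loses little radius. Imitating many projections by a few sets is an idea from Paszkiewicz's Hilbert space construction [20]. Here the dimension is fixed, and the link frequencies select one of the many faces of a cone.

*Step 1: The network.* Put $k=m-2$ and write points as $(z,w)\in\mathbb R^2\times\mathbb R^k$. Let $c$ be an integer exponent valid in Proposition 4.2. For a large integer $L$, set

$$n=L^k,\qquad A=L^{c+2k+1},\qquad T_1=A^{8L+4}.$$

List $\{1,\dots,L\}^k$ lexicographically as $d(1),\dots,d(n)$. Let $\nu_r$ be the outer unit normal of the half-plane with polar angles $[r\pi/n,r\pi/n+\pi]$. Two *hubs* and $k$ *clocks* have the sets

$$X_\pm=\Big\{(z,w):\pm\langle\nu_r,z\rangle\le\sum_{s=1}^kA^{4d_s(r)}w^s,\ 1\le r\le n\Big\},\qquad X_s=\{w^s=0\}.$$

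Any further agents have the set $\mathbb R^m$. The common intersection is $\{0\}$. All agents start at $(z_0,0)$, where $z_0=(1,0)$.

Time is divided into stages of length $T_1$. In stage $j\le n$, all links join the *active* hub $+$ to the other agents. Put $R_s=A^{8d_s(j)+4}$ for clock $s$, and $R_i=A^4$ for every remaining agent $i$ other than the active hub. For the link to $i$, divide the stage into $R_i$ equal periods, and turn the link on during the first time unit of each.

Stage $j+n$ repeats stage $j$ with the hubs exchanged. Switches occur at integer times, and the graph is UJSC with window $T_1$.

For $ln<j\le(l+1)n$, let $\mathcal C_j$ be the planar sector with angles $[j\pi/n,(l+1)\pi+\pi/n]$. This includes $\mathcal C_0\ni z_0$. For $1\le j\le n$, the sector $\mathcal C_j$ is the intersection of the first $j$ half-planes, and also of the first and the $j$-th alone. Write $\mathbf z$ for the configuration with all agents at $(z,0)$. By symmetry, we may take $j\le n$ in Steps 2 and 3.

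*Step 2: Distances to the sector hardly increase.* We claim that for $t\le t'$ in stage $j$,

$$|x(t')-\mathbf z|\le|x(t)-\mathbf z|+C/A\qquad(z\in\mathcal C_j,\ |z|\le A). \tag{16}$$

Put $\bar w^s=A^{-4d_s(j)-3}$, and define a configuration $\chi$ as follows. The active hub is at $(z,\bar w)$. Clock $s$ is at the same point with $w^s$ set to zero. All other agents are at $(z,A^{-3}\mathbf 1)$.

In $\chi$, every agent is in its own set. For the active hub, the constraints $r\le j$ hold because $z\in\mathcal C_j$. If $r>j$, some $s$ has $d_s(r)>d_s(j)$, so the right side is at least $A$. For the other hub, every right side is at least $A$.

The system is the gradient flow of the convex function

$$E_t(x)=\tfrac12\sum_{\text{links }\{i,i'\}}|x_i-x_{i'}|^2+\tfrac12\sum_i|x_i|_{X_i}^2 .$$

So $\frac d{dt}|x-\chi|^2\le2E_t(\chi)$. Since $R_s(\bar w^s)^2=A^{-2}$, the integral of $E_t(\chi)$ over the stage is at most $CA^{-2}$. Also $|\chi-\mathbf z|\le CA^{-3}$. This proves (16).

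*Step 3: The agents reach the sector.* Here $\pi_i\equiv1/N$, and Proposition 4.2(i) holds within a stage with $\Lambda\le C(L\log L)^c$. Put $\phi_i=|x_+-x_i|^2+|x_i|_{X_i}^2$.

In each period $P$ of the link to $i$, we have $\phi_i\le ND(P)$ at some time. Hence $\phi_i\le C\Lambda D(P)$ throughout $P$. Since $D(0,\infty)\le1$, the mean of $\phi_i$ over the stage is at most $C\Lambda/R_i$. The mean of $|x_+|_{X_+}^2$ is at most $N/T_1$. So at some time $\tau$ in the stage,

$$\sum_{i\ne+}R_i\phi_i+T_1|x_+|^2_{X_+}\le C\Lambda .$$

Let $(z,w)=P_{X_+}(x_+(\tau))$. Then $|w^s|\le C\sqrt\Lambda A^{-4d_s(j)-2}$, and every agent is within $C\sqrt\Lambda A^{-2}$ of $(z,0)$. The constraints $r=1$ and $r=j$ give $\langle\nu_r,z\rangle\le C\sqrt\Lambda A^{-2}$.

The sector $\mathcal C_j$ has opening at least $\pi/n$. So $z_j=P_{\mathcal C_j}(z)$ satisfies $|z_j|\le1$ and, for large $L$,

$$|x(\tau)-\mathbf z_j|\le Cn\sqrt\Lambda A^{-2}\le1/A .$$

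By (16), $|x(jT_1)-\mathbf z_j|\le C/A$.

*Step 4: Counting turns.* Apply (16) over the whole of stage $j$, with $z=2P_{\mathcal C_j}(z_{j-1})$. Since $\mathcal C_j$ is a convex cone, $|z_{j-1}-z|=|z_{j-1}|$. Since $z_{j-1}\in\mathcal C_{j-1}$, we also have $|z|\ge2\cos(\pi/n)|z_{j-1}|$. Hence, for large $L$,

$$|z_j|\ge|z|-|z_{j-1}|-C/A\ge|z_{j-1}|-10/n^2 .$$

Thus $|z_{ln}|\ge3/4$ for $l\le n/40$, and the angle of $z_{ln}$ lies in $[l\pi,l\pi+\pi/n]$. Each of the first $\lfloor n/40\rfloor$ blocks of $n$ stages is therefore a unit move.

Finally, $\log T_1\le CL\log L$. Given a large $T$, we can choose $L\ge C^{-1}\log T/\log\log T$ with $T_1\le T$. $\square$

*Proof of Theorem 3.3.* By embedding the line in the plane, we may take $m=2$. Let $\Psi$ be a smooth function such that, on the unit disc,

$$\|\nabla^2\Psi\|\le A,\qquad|\langle\nabla\Psi(y),u_i(y)\rangle|\le A\langle-u_i(y),y\rangle\quad\text{for all }i .$$

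Apply Dynkin's formula to the particle $Y$ of Section 4.3, started at time $\tau>s$. With Taylor's formula and (8), it gives

$$\big|\Psi(x_i(\tau))-\mathbb E[\Psi(Y_s)\mid\iota(\tau)=i]\big|\le A\,(V_0(s)-V_0(\tau))/\pi_*. \tag{17}$$

Fix $\eta=\varepsilon/(51N^2)$ and $\theta=\eta^2/3$. Call a point $y\notin X_i$ of the unit disc *grazing* for $i$ if $\nu=-u_i(y)/|u_i(y)|$ satisfies $\langle\nu,y\rangle\le\theta$. Since $0\in X_i$, this implies $|y|_{X_i}\le\theta$, and $\langle\nu,\cdot\rangle\le\theta$ on $X_i$. So every other grazing point $y'$ for $i$ has $\langle\nu,y'\rangle\le2\theta$.

Write $y=\alpha\nu+\beta\nu^\perp$, where $0\le\alpha\le\theta$, and classify the grazing points for $i$ by the sign of $\beta$. If $\beta\ge0$, then

$$\det(y,y')=\alpha\langle\nu^\perp,y'\rangle-\beta\langle\nu,y'\rangle\ge-3\theta .$$

If $\beta<0$, then similarly $\det(y,y')\le3\theta$. Exchanging $y$ and $y'$ gives $|\det(y,y')|\le\eta^2$ within each class. Take $y'$ of largest norm in the closure of a class. The class then lies within $\min\{|y'|,\eta^2/|y'|\}\le\eta$ of the line $\mathbb Ry'$. Thus all grazing points lie within $\eta$ of at most $2N$ lines through the origin.

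Take $A=A(\eta)$ large, and suppose $V_0(s)-V_0(t)<\pi_*/A$. By (17), for $\tau\in[s,t]$, no $\Psi$ as above equals 1 at $x_i(\tau)$ and 0 at all the points $x_j(s)$. We use two kinds of test function.

- Radial bumps $\psi(|y|^2)$ show that $|x_i(\tau)|$ is within $\eta$ of some $|x_j(s)|$.
- Bumps of radius $\eta$ that avoid the grazing points show that $x_i(\tau)$ is within $\eta$ of some $x_j(s)$, or within $2\eta$ of one of the lines.

So the connected set $x_i([s,t])$ lies in at most $N+4N^2$ discs of radius $5\eta$, and its diameter is less than $\varepsilon$. Each $\varepsilon$-move therefore lowers $V_0$ by at least $\pi_*/A$. Hence $J_\varepsilon(x)\le A/\pi_*$, and Lemma 5.3 completes the proof. $\square$

## 6 Conclusions

Under uniform joint connectivity, the number of large moves of the consensus-plus-projection flow is bounded independently of the convex sets. Its worst-case dependence on the window is exponential for directed graphs. For bidirectional graphs it is polylogarithmic in dimension at least three, and there is no dependence in the plane. The optimal power of the logarithm remains open. It is at least $m-2$, while our proof gives a power exponential in $m$.

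## Appendix

### A.1 Proof of Lemma 4.1

Take $o$ and $R$ from Lemma 2.3, and ignore the coordinates with $\alpha_j=0$. Put $h(y)=(1-\epsilon)y+\epsilon o$, and define the finite grids

$$G_l=B\cap\Big(h(q_l)+\prod_j\epsilon\alpha_j\mathbb Z\Big),\qquad0\le l\le M .$$

For $y\in B$, every vertex $p$ of a grid cell containing $h(y)$ lies in $(1-\epsilon)y+\epsilon(o+R)\subset B$. By convexity,

$$|p|_{X_i}\le|y|_{X_i}+\epsilon\Theta\delta\le|y|_{X_i}+\delta/4. \tag{18}$$

*Patterns.* A *configuration at $l$* consists of $p_0=h(q_l)$ and pairs $(p_r,i_r)\in G_l\times\mathcal V$ for $1\le r<2^m$. Its *pattern* is the list of the values

$$i_r,\qquad\lfloor\log_2(|p_r|_{X_{i_r}}+\delta/2)\rfloor,\qquad\lfloor\log_2|p_r-p_{r'}|\rfloor\quad(0\le r'<r),$$

with $\log_20=-\infty$.

For each $i$, the second quantity takes at most $C\log\Theta$ values on $B$. A nonzero difference of $j$-th coordinates within a grid has modulus in $[\epsilon\alpha_j,2m^2\alpha_j]$. So the third quantity lies in a set of at most $C\log(1/\epsilon)$ values, independent of $l$. This holds however different the $\alpha_j$ are.

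Hence the total number of patterns is at most an integer $M=M(m,N,\epsilon)\le C\log^c(1/\epsilon)$. Each pattern occurs for the first time at no more than one index $l$, and there are $M+1$ indices. So for some $l\ge1$, every pattern occurring at $l$ has occurred at an earlier index.

*Selection.* Consider the set $(G_l\times\mathcal V)\cup\{\star\}$. Place $(p,i)$ at $p$ and $\star$ at $h(q_l)$, and use the Euclidean distance between locations as a pseudometric. Put

$$\mathcal F(p,i)=\{z\in B:|z|_{X_i}\le2|p|_{X_i}+\delta/2\},\qquad\mathcal F(\star)=\mathrm{co}\{h(q_0),\dots,h(q_{l-1})\}.$$

Every subset of at most $2^m$ points has a 2-Lipschitz selection. If the subset omits $\star$, send $(p,i)$ to $p$. Otherwise, pad it to a configuration at $l$, and send its points to the corresponding points of an earlier configuration with the same pattern.

Lemma 2.1 gives a $2\gamma$-Lipschitz selection. It takes equal values at points with the same location, so it defines a map $f:G_l\to B$. This map satisfies $|f(p)|_{X_i}\le2|p|_{X_i}+\delta/2$ for all $i$. Also $f(h(q_l))=h(\bar q)$ for some $\bar q\in\mathrm{co}\{q_0,\dots,q_{l-1}\}$.

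*Interpolation.* Let $g(y)$ be the multilinear interpolant of $f$, evaluated at $h(y)$. The partial derivatives of the interpolant have norm at most $2\gamma$, so $g:B\to B$ is $2\gamma\sqrt m$-Lipschitz. By convexity and (18), $|g(y)|_{X_i}\le2|y|_{X_i}+\delta$.

Put $\Gamma=1+2\gamma\sqrt m$ and $\xi(y)=(y-g(y))/\Gamma\in B-B$. The point $y-\xi(y)$ lies between $y$ and $g(y)$, so $\xi$ is $\delta$-admissible. Finally, $\Gamma\xi(q_l)=q_l-h(\bar q)$ and $|h(\bar q)-\bar q|\le\epsilon\operatorname{diam}B$. $\square$

### A.2 Proof of Lemma 5.2

Suppose that $k<n$ and $D_n>K_1^pD_k$. For $0\le l\le p$, let $s_l$ be the last index in $[k,n]$ with $D_{s_l}\le K_1^lD_k$. Then $s_0\le\dots\le s_p<n$. Put $z_l=\hat y_{s_l}-\hat y_n$.

If $a<b$, every step $j\in(s_b,n]$ has $D_j>K_1D_{s_a}$. By (13), it strictly decreases the distance to $\hat y_{s_a}$. Therefore

$$|z_a|<|z_l-z_a|\le|z_b-z_a|\qquad(a<b\le l). \tag{19}$$

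Call $l$ a *record* if $|z_l|\ge|z_{l'}|$ for all $l'>l$. Two records $a<b$ satisfy $|z_b|\le|z_a|<|z_b-z_a|$. So $z_a$ and $z_b$ are nonzero and make an angle greater than $\pi/3$. By the packing bound, there are at most $3^{m+1}$ records.

Split $\{0,\dots,p\}$ into consecutive blocks, each ending at its only record. In the block ending at $l$, all points have norm at most $|z_l|$. For $a<b$ in this block, (19) gives

$$|z_l|\le|z_l-z_a|+|z_a|<2|z_b-z_a| .$$

So the block has at most $5^{m+1}$ elements. Hence $p+1\le15^{m+1}$, a contradiction. $\square$
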